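\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{The cost of certifying the feasibility status\\ of a hyperbolic program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramana proved that semidefinite feasibility is in $\NP\cap\coNP$ over the reals. We study how far this extends to hyperbolic programming. For a hyperbolic polynomial of degree $d$ in $n$ variables, each of the four feasibility statuses has a certificate of polynomial length that does not refer to the dual cone. It can be checked with $2^d\poly(n,d)$ evaluations of the polynomial, or in polynomial time from its full vector of coefficients. The factor $2^d$ is optimal: for an explicit polynomial in $d+1$ variables, any certificate of weak feasibility, weak infeasibility or even strong infeasibility needs $2^{d-1}/\sqrt{2d}$ evaluations. For polynomials given by arithmetic circuits, we show that Ramana's theorem is equivalent to the certifiability of lexicographic leading coefficients of arbitrary circuits of polynomial degree.
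\end{abstract}

\section{Introduction.}
Our subject is the hyperbolic feasibility problem
\begin{equation}\label{eq:problem}
\text{find}\ \ x\in (L+c)\cap K(p),
\end{equation}
where $L\subseteq\R^n$ is a subspace, $c\in\R^n$, and $K(p)$ is the closed hyperbolicity cone of a polynomial $p$ of degree $d$. We write $(p,L,c)$ for \eqref{eq:problem}. Semidefinite programming (SDP) is the case where $p$ is the determinant of a symmetric matrix. An instance has exactly one of four statuses:
\begin{itemize}
\item \emph{Strongly feasible}: $L+c$ meets $\inte K(p)$.
\item \emph{Weakly feasible}: $L+c$ meets $K(p)$ but not its interior.
\item \emph{Weakly infeasible}: $L+c$ and $K(p)$ are disjoint and at distance zero.
\item \emph{Strongly infeasible}: $L+c$ and $K(p)$ are at positive distance.
\end{itemize}

For SDP, Ramana's exact dual \cite{Ramana} gives infeasibility certificates that can be checked in polynomial time over the reals. Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} gave geometric certificates for all four statuses, by means of a forward and a backward procedure, and proposed extending their analysis to other cones.

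Hyperbolic programming is a natural test, because it shares the interior point theory of SDP \cite{Guler,Renegar}. It cannot simply be reduced to SDP: hyperbolicity cones without any semidefinite lift have recently been announced \cite{OpenAI}. General conic duality does not settle the matter either. Its certificates are vectors in the dual cone or in duals of faces, and we are given no membership test for those sets. What we are given is $p$. This leads to the question:

\medskip
{\it Can the status of $(p,L,c)$ be certified from $p$ alone, and at what cost?}
\medskip

\noindent We prove the following.
\begin{enumerate}
\item Every status has a certificate of length $\poly(n,d)$ that can be checked with $2^d\poly(n,d)$ operations and evaluations of $p$. If $p$ is given by its full vector of coefficients, every status is in $\NP\cap\coNP$ over the reals (Theorem~\ref{thm:upper}).
\item Every status except strong feasibility can require $2^{d-1}/\sqrt{2d}$ evaluations, whatever the certificate is (Theorem~\ref{thm:lower}). Exponential bounds persist for verifiers designed for one fixed sequence of cones, and in the bit model with small integer coefficients (Corollaries~\ref{cor:fixed} and~\ref{cor:bit}).
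\item If $p$ is given by a circuit, polynomial time verification is possible if and only if it is possible for the vanishing of a lexicographic leading coefficient of a circuit (Theorem~\ref{thm:circuit}). We do not decide this last question.
\end{enumerate}
Thus the number of evaluations needed in the worst case is $2^d$, up to polynomial factors. The second result may be unexpected, since strong infeasibility is usually regarded as the easy case. In our example the Farkas certificate is a coordinate function, and the whole difficulty is to check that it is nonnegative on the cone.

The upper bound follows the plan of \cite{LMT}. The forward procedure carries over once submatrices are replaced by localizations of $p$. The backward procedure uses the fact that a zero on the diagonal of a positive semidefinite matrix forces a zero row. We replace that fact by a new one: a certain quotient of Taylor coefficients of $p$ is always a quadratic form (Theorem~\ref{thm:second}). For the lower bound we construct a hyperbolic polynomial with exponentially many independent perturbations, each of which preserves hyperbolicity and a fixed output of the forward procedure.

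Let us describe the related literature. Facial reduction is due to Borwein and Wolkowicz \cite{BW}. Certificates over general cones, stated in terms of dual cones, were developed by Liu and Pataki \cite{LP} and by Naldi and Sinn \cite{NS}. Hu \cite{Hu} recently found an exact dual of second-order cone programming within the same class. The faces of hyperbolicity cones were studied by Renegar \cite{Renegar} and by Louren\c{c}o, Roshchina and Saunderson \cite{LRS}. Localizations go back to Atiyah, Bott and G{\aa}rding \cite{ABG}; their relation to tangent cones is treated in \cite{SC}, and iterated tangent cones appear in \cite{RT}. Circuits are the input format favoured by the solver of Karimi and Tun\c{c}el \cite{KT}.

Perturbing a hyperbolic polynomial by terms that it dominates is a classical idea in partial differential equations \cite[Section 12.4]{Hormander}. Large families of hyperbolic perturbations were used in \cite{RRSW} to bound the size of spectrahedral representations. Our way of hiding a perturbation from the queries is modelled on the adversary argument of Aaronson and Wigderson \cite{AW}. We know of no earlier upper or lower bound on the number of evaluations needed to certify \eqref{eq:problem}.

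Section~\ref{sec:prelim} fixes the model and recalls known facts. Sections~\ref{sec:forward} and~\ref{sec:backward} construct the certificates. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:circuit} treats circuits, and Section~\ref{sec:conc} concludes.

\section{Certificates and hyperbolicity cones}\label{sec:prelim}

\subsection{Hyperbolic polynomials}
A real form $p$ of degree $d\ge0$ is \emph{hyperbolic} with respect to $e$ if $p(e)>0$ and, for every $x\in\R^n$,
\[
p(x+\tau e)=p(e)\prod_{j=1}^d(\tau+\lambda_j(x))
\]
with real \emph{eigenvalues} $\lambda_1(x)\ge\dots\ge\lambda_d(x)$. The \emph{rank} of $x$ is the number of nonzero eigenvalues and its \emph{multiplicity} is the number of zero ones. The cone $K(p)$ consists of the points without negative eigenvalues, and $\Lambda(p)$ is the set of points of rank zero. We write $D_a$ for the derivative in direction $a$.

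\begin{proposition}[\cite{Garding,Renegar}]\label{prop:garding}
$K(p)$ is a closed convex cone. A point $x$ lies in $K(p)$, respectively in its interior, if and only if all $d+1$ coefficients of $p(x+\tau e)$ are nonnegative, respectively positive. The form $p$ is hyperbolic with respect to every interior point, with the same cone and the same ranks. Moreover $\Lambda(p)=K(p)\cap-K(p)$, and $p$ is invariant under translation by $\Lambda(p)$. If $d\ge1$, then $D_ep$ is hyperbolic with respect to $e$.
\end{proposition}

\begin{proposition}[\cite{HV,LPR}]\label{prop:HV}
For any $a,b\in\R^n$ there are real symmetric $d\times d$ matrices $A,B$ with $p(\tau e+ta+sb)=p(e)\det(\tau I+tA+sB)$.
\end{proposition}

With Weyl's inequality, this gives
\begin{equation}\label{eq:mono}
\lambda_j(x+a)\ge\lambda_j(x)\qquad(a\in K(p)).
\end{equation}
We also use Rellich's theorem \cite{Rellich}: if a monic polynomial has coefficients that are real analytic in $\epsilon$, and only real roots for every real $\epsilon$, then its roots can be labelled as analytic functions near $\epsilon=0$.

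The \emph{radical} $\rad\phi$ of a quadratic form $\phi$ is the kernel of its bilinear form. By Newton's identities, $S_p(x)=\sum_j\lambda_j(x)^2$ is a quadratic form. It is positive semidefinite with radical $\Lambda(p)$.

\subsection{Verifiers in the Blum-Shub-Smale model}
We count arithmetic operations and comparisons of real numbers \cite{BCSS}. A \emph{verifier} is a deterministic algorithm that reads $d,e,L,c$, a claim about the instance, and a real vector called the \emph{certificate}. It may evaluate $p$ at points of its choice. It must never accept a false claim, and it must accept each true claim with some certificate. Its running time includes the length of the certificate. The subspace $L$ is given by at most $n$ equations.

Hyperbolicity of $p$ is always a promise, since testing it is hard already for quartics \cite{BDJ}. By interpolation, polynomially many evaluations determine the eigenvalues of a point, and the gradient and Hessian of the barrier $-\log p$ there. So access to these changes our bounds only by polynomial factors.

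\section{A decomposition by localization}\label{sec:forward}

\subsection{Removing one direction}
For $a\in K(p)$ of rank $r$, the \emph{localization} of $p$ at $a$ is $p_a=D_a^rp/r!$. The next statement is known \cite{ABG,SC}. We include a proof, which shows that it is the counterpart of the decomposition theorem of \cite{LMT}.

\begin{proposition}\label{prop:loc}
The polynomial $p(x+ta)$ has degree at most $r$ in $t$, and the coefficient of $t^r$ is $p_a(x)$. The form $p_a$ has degree $d-r$ and is hyperbolic with respect to $e$. Furthermore $\inte K(p_a)=\inte K(p)+\R a$.
\end{proposition}
\begin{proof}
Represent $a,x$ by matrices $A,X$ as in Proposition~\ref{prop:HV}. After an orthogonal change of basis, $A=\diag(A_1,0)$ with $A_1\succ0$ of order $r$. Then $\det(\tau I+tA+X)$ has degree at most $r$ in $t$, and
\[
p_a(x+\tau e)=p(e)\det A_1\,\det(\tau I+X_{22}),
\]
where $X_{22}$ is the lower right block. Hence $p_a$ is hyperbolic, and the eigenvalues of $x$ for $p_a$ are those of $X_{22}$. By the Schur complement, $X_{22}\succ0$ if and only if $X+tA\succ0$ for some $t$.
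\end{proof}

\subsection{Forward Procedure}
Let $V$ be a subspace. A \emph{chain} for $p$ in $V$ is a sequence $a_1,\dots,a_m\in V$, possibly empty, such that
\[
p_0=p,\qquad a_i\in K(p_{i-1})\text{ has rank }r_i>0\text{ for }p_{i-1},\qquad p_i=(p_{i-1})_{a_i}.
\]
For the determinant these correspond to the hyper feasible partitions of \cite{LMT}. We call $g=p_m$ the \emph{last polynomial}. The chain is \emph{maximal} if $K(g)\cap V\subseteq\Lambda(g)$. The forward procedure appends directions until this holds, which takes at most $d$ steps. By Proposition~\ref{prop:loc},
\begin{equation}\label{eq:chain}
K(p)\subseteq K(g),\qquad \inte K(g)=\inte K(p)+\spn\{a_1,\dots,a_m\}.
\end{equation}
Also $p_a(x)=\frac1{r!}\sum_{j=0}^r(-1)^{r-j}\binom rj p(x+ja)$. Therefore one value of $g$ costs at most
\begin{equation}\label{eq:cost}
\prod_i(r_i+1)\le2^{\,d-\deg g}
\end{equation}
values of $p$.

\begin{proposition}\label{prop:forward}
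Let $g$ be the last polynomial of a chain for $p$ in $L$.
\begin{enumerate}
\item $(p,L,c)$ is strongly feasible if and only if $(g,L,c)$ is. The same holds for strong infeasibility.
\item If the chain is maximal, then $(g,L,c)$ is not weakly infeasible.
\item The chain is maximal if and only if $\nabla g(x)\perp L$ for some $x\in\inte K(g)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Strong feasibility means that $c\in\inte K(p)+L$, and strong infeasibility means that $c$ is outside the closure of this set. By \eqref{eq:chain}, the set is the same for $g$. If the chain is maximal, then $K(g)+L$ is closed \cite[Corollary 9.1.3]{Rockafellar}, which gives item 2.

For $x\in\inte K(g)$, the number $\langle\nabla g(x),z\rangle/g(x)$ is the sum of the eigenvalues of $z$ with respect to $x$. If it vanishes and $z\in K(g)$, then $z$ has rank zero. This proves one half of item 3. Conversely, let the chain be maximal and let $L'$ be a complement of $L\cap\Lambda(g)$ in $L$. The set $(e+L')\cap K(g)$ has no recession direction, so $g$ attains a maximum on it at some $x$. As $g(x)\ge g(e)>0$, the point $x$ is interior. So $\nabla g(x)$ is orthogonal to $L'$, and it is orthogonal to $\Lambda(g)$ by translation invariance.
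\end{proof}

\begin{corollary}
If $(p,L,c)$ is weakly infeasible, then so is the problem defined by some affine subspace of $L+c$ of dimension at most $d-1$.
\end{corollary}
\begin{proof}
For a maximal chain in $L$, the problem $(g,L,c)$ is weakly feasible. In particular $\deg g\ge1$, so $m\le d-1$. Pick a solution $c'$ of $(g,L,c)$. By \eqref{eq:chain}, $c'+\spn\{a_1,\dots,a_m\}$ is at distance zero from $K(p)$.
\end{proof}

\section{Backward Procedure}\label{sec:backward}
The forward procedure cannot separate the two weak statuses. To do so we shall certify the linear span of $K(p)\cap V$.

\subsection{A second-order reduction}
Let $g$ be hyperbolic, let $V\ne\{0\}$ be a subspace, and let $a\in K(g)\cap V$ have positive rank and multiplicity $m$. Expand
\[
g(a+w)=G_0(w)+G_1(w)+\cdots,
\]
where $G_j$ is a form of degree $m+j$. Proposition~\ref{prop:loc} and homogeneity show that there are no lower terms and that $G_0=g_a$.

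Assume that $K(g_a)\cap V$ spans $V$, and let $\Omega$ be its interior in $V$. For $b,b'\in\Omega$ we have $b-\eta b'\in K(g_a)$ for small $\eta>0$. Hence, by \eqref{eq:mono}, all points of $\Omega$ have the same multiplicity $\mu$ for $g_a$. Writing $[\tau^j]$ for the coefficient of $\tau^j$, put
\[
Q(z)=[\tau^\mu]\,G_0(z+\tau e),\qquad R(z)=[\tau^{\mu-1}]\,G_1(z+\tau e),
\]
with $R=0$ if $\mu=0$. Note that $Q>0$ on $\Omega$.

\begin{theorem}\label{thm:second}
Under these assumptions:
\begin{enumerate}
\item There is a quadratic form $\psi$ on $V$ with $\psi=-R/Q$ on $\Omega$.
\item $K(g)\cap V\subseteq\rad\psi$.
\item If $\psi=0$, then $K(g)\cap V$ spans $V$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)$ We may assume $\mu\ge1$. The coefficients of $1,\dots,\tau^{\mu-1}$ in $g_a(z+\tau e)$ vanish on $\Omega$, hence on $V$. So each $z\in V$ has multiplicity $\mu+\nu(z)$ for $g_a$, with $\nu(z)\ge0$.

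Fix $z\in V$ and $w\in\R^n$, and write $\nu=\nu(z)$. Let $\ell_j(\epsilon)$ be the eigenvalues of $a+\epsilon z+\epsilon^2w$ for $g$, labelled analytically. Exactly $m$ of them vanish at $0$. Compare the coefficients of $\epsilon^m$ in
\[
g\bigl(a+\epsilon(z+\sigma e)+\epsilon^2w\bigr)=g(e)\prod_j\bigl(\epsilon\sigma+\ell_j(\epsilon)\bigr).
\]
We see that the derivatives at $0$ of these $m$ functions are the eigenvalues of $z$ for $g_a$. Thus $\mu+\nu$ of the functions are $O(\epsilon^2)$, and
\[
\sum_j\epsilon^{m+j}G_j(z+\epsilon w)=g(a+\epsilon z+\epsilon^2w)=O(\epsilon^{m+\mu+\nu})
\]
for every $w$. The part of $G_j(z+w)$ of degree $l$ in $w$ occurs here with $\epsilon^{m+j+l}$. Parts occurring with the same power of $\epsilon$ have different degrees in $w$, so each of them vanishes when $j+l<\mu+\nu$. Therefore $G_1$ vanishes at $z$ to order at least $\mu+\nu-1$, and $R$ vanishes there to order at least $\nu$.

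Now fix a nonzero $b\in\Omega$. The form $Q=D_e^\mu g_a/\mu!$ is hyperbolic, and each $z\in V$ has multiplicity $\nu(z)$ for it. Also $b\in\inte K(Q)$, since $Q(b+\tau e)$ has positive coefficients. By Proposition~\ref{prop:garding}, all roots $s_0$ of $s\mapsto Q(z+sb)$ are real, and $s_0$ has order $\nu(z+s_0b)$. Hence $Q(z+sb)$ divides $R(z+sb)$ in $\R[s]$ for every $z\in V$. Its leading coefficient is the nonzero constant $Q(b)$, so division with remainder in the direction $b$ shows that $Q$ divides $R$ as polynomials on $V$. The degrees are $m-\mu$ and $m-\mu+2$, so the quotient is a quadratic form.

\smallskip
For the other items we compute $\psi(b)$, where $b\in\Omega$. By Proposition~\ref{prop:HV} and the proof of Proposition~\ref{prop:loc}, we can represent $a,b$ by
\[
A=\begin{pmatrix}A_1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}B_{11}&B_{12}&B_{13}\\B_{12}^T&B_{22}&0\\B_{13}^T&0&0\end{pmatrix},
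\]
where $A_1\succ0$, $B_{22}\succ0$, and the last block has order $\mu$. Put $C=B_{13}^TA_1^{-1}B_{13}$. Dividing the second and third block rows and columns by $\epsilon^{1/2}$ and $\epsilon$, we get
\[
\lim_{\epsilon\downarrow0}\epsilon^{-m-\mu}\det(A+\epsilon B+\epsilon^2\sigma I)=\det A_1\det B_{22}\det(\sigma I-C).
\]
On the other hand, the coefficient of $\epsilon^{m+\mu}$ in $g(a+\epsilon b+\epsilon^2\sigma e)$ is $Q(b)\sigma^\mu+R(b)\sigma^{\mu-1}+\cdots$. So $\psi(b)=\operatorname{tr}C\ge0$.

The limit also shows that $\mu$ eigenvalues of $a+\epsilon b$, divided by $-\epsilon^2$, tend to the eigenvalues of $C$. The others are bounded below by a positive multiple of $\epsilon$. Hence
\begin{equation}\label{eq:psi}
\psi(b)=-\lim_{\epsilon\downarrow0}\epsilon^{-2}\,(\text{sum of the $\mu$ smallest eigenvalues of }a+\epsilon b).
\end{equation}

$(2)$ Let $z\in K(g)\cap V$ and $s\ge0$. Then $b+sz\in\Omega$, and \eqref{eq:mono} and \eqref{eq:psi} give $0\le\psi(b+sz)\le\psi(b)$. A polynomial bounded on a half-line is constant, so the bilinear form of $\psi$ vanishes at $(b,z)$. Since $\Omega$ spans $V$, we have $z\in\rad\psi$.

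$(3)$ If $\psi(b)=0$, then $B_{13}=0$, so $A+\epsilon B\succeq0$ for small $\epsilon>0$. Both $a$ and $a+\epsilon b$ then lie in $K(g)\cap V$. Thus the span of this cone contains $\Omega$.
\end{proof}

\begin{example}
Let $g$ be the $2\times2$ determinant, $V=\{\left(\begin{smallmatrix}t&v\\v&0\end{smallmatrix}\right)\mid t,v\in\R\}$ and $a=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$. Then $g_a$ is the lower right entry, $\mu=1$ and $\psi=v^2$. Item 2 recovers the equation $v=0$.
\end{example}

\subsection{The procedure}
We describe the procedure as a verifier. It rejects if any of the stated conditions fails.

\medskip\noindent{\bf [Procedure BP]}

{\bf Input:} $p$, a subspace $V$ and a certificate.

{\bf Output:} a basis of $\spn(K(p)\cap V)$ contained in $K(p)$.
\begin{enumerate}
\item Set $W:=V$.
\item If the next part of the certificate is a basis of $W$ contained in $K(p)$, output it and stop.
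\item Otherwise, read a chain for $p$ in $W$, with last polynomial $g$, and one of the following.
\begin{enumerate}
\item A point $x\in\inte K(g)$ with $\nabla g(x)\perp W$. Let $\phi$ be the restriction of $S_g$ to $W$.
\item A point $a\in K(g)\cap W$ of positive rank, and a basis $b_1,\dots,b_s$ of $W$ contained in $K(g_a)$. Let $\phi$ be the form $\psi$ of Theorem~\ref{thm:second} for $g,W,a$.
\end{enumerate}
\item Check that $\phi\ne0$, set $W:=\rad\phi$ and go to Step 2.
\end{enumerate}

\begin{proposition}\label{prop:BP}
Any output of {\bf BP} is correct, and some certificate of length $\poly(n,d)$ leads to an output. The procedure uses $\poly(n,d)$ operations and values of polynomials belonging to chains for $p$.
\end{proposition}
\begin{proof}
We have $K(p)\cap W\subseteq K(g)\cap W\subseteq\rad\phi$, by Proposition~\ref{prop:forward} in case (a) and by Theorem~\ref{thm:second} in case (b). So $K(p)\cap V\subseteq W\subseteq V$ throughout, and the output is correct. Each round lowers $\dim W$.

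Suppose that $K(p)\cap W$ does not span $W$. Take a maximal chain $a_1,\dots,a_m$ in $W$, and let $i$ be the largest index such that $K(p_i)\cap W$ does not span $W$. If $i=m$, case (a) is available with $g=p_m$, and $\phi\ne0$ because $W\not\subseteq\Lambda(g)$. If $i<m$, case (b) is available with $g=p_i$ and $a=a_{i+1}$, and $\phi\ne0$ by item 3 of Theorem~\ref{thm:second}. So an output can be reached after at most $n$ rounds.

Memberships, ranks, directional derivatives and values of $S_g$ are obtained by univariate interpolation. The values $Q(z)$ and $R(z)$ are the coefficients of $\epsilon^m\tau^\mu$ and $\epsilon^{m+1}\tau^{\mu-1}$ in $g(a+\epsilon(z+\tau e))$, where now $m=\deg g_a$, so they are obtained by bivariate interpolation. The point $b=\sum_jb_j$ lies in $\Omega$ and determines $\mu$. Finally, the matrix of $2\psi$ has entries $\psi(b+b_i+b_j)-\psi(b+b_i)-\psi(b+b_j)+\psi(b)$, and all these arguments lie in $\Omega$.
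\end{proof}

\subsection{Complexity of the certificates}

\begin{theorem}\label{thm:upper}
The four statuses have a verifier that uses certificates of length $\poly(n,d)$ and $2^d\poly(n,d)$ operations and evaluations of $p$. If $p$ is given by its $N=\binom{n+d-1}d$ coefficients, the verifier runs in time $\poly(n,d,N)$. With this encoding, every status is in $\NP\cap\coNP$ over the reals.
\end{theorem}
\begin{proof}
The form $\hat p(x,t)=t\,p(x)$ is hyperbolic with respect to $(e,1)$, with cone $K(p)\times\R_+$. Run {\bf BP} on $\hat p$ and $V=\{(x,t)\mid x-tc\in L\}$, and let $w=(\bar x,\bar t)$ be the sum of the output basis. For each $z\in K(\hat p)\cap V$ we have $w-\eta z\in K(\hat p)$ for small $\eta>0$. Hence $(p,L,c)$ is feasible if and only if $\bar t>0$, and strongly feasible if and only if $\hat p(w)>0$.

If $\bar t=0$, read a maximal chain for $p$ in $L$, with last polynomial $g$, together with a point proving maximality as in Proposition~\ref{prop:forward}. Decide feasibility of $(g,L,c)$ as above. By that proposition, $(p,L,c)$ is weakly infeasible if $(g,L,c)$ is feasible, and strongly infeasible otherwise.

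The vectors $(a_i,0)$ form a chain for $\hat p$ with last polynomial $t\,g(x)$. So every value we need is obtained from a polynomial in a chain for $\hat p$, and by \eqref{eq:cost} it costs at most $2^{d+1}$ evaluations of $p$. When the coefficients are given, we compute these polynomials by repeated differentiation instead. Each has at most $N\poly(n,d)$ coefficients. A certificate for one status refutes the other three, which gives the claim about $\coNP$.
\end{proof}

\noindent{\bf Remark:} For the determinant, all polynomials in a chain are multiples of determinants of compressions, so the same verifier recovers the polynomial bound for SDP. It also certifies bounds on optimal values. Apply {\bf BP} to $s\,t\,p(x)$ on the subspace $x-tc\in L$, $s=\langle b,x\rangle-\beta t$. Then $\langle b,x\rangle\le\beta$ holds on the feasible region if and only if $st=0$ at the sum of the output basis.

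\section{Minimum number of evaluations required by a certificate}\label{sec:lower}

\subsection{A large family of hyperbolic polynomials}
We write $\ii$ for the imaginary unit. Our source of hyperbolic polynomials is the following form of the Hermite--Biehler argument.

\begin{proposition}\label{prop:HB}
Let $h\in\R[\tau]$ be monic of degree $\delta\ge1$ with only real roots. Let $u\ne0$ and $\gamma$ be real numbers with $|\gamma|<|h(\tau+\ii u)|$ for all real $\tau$. Then the polynomial $\re h(\tau+\ii u)+\gamma$ has only real roots.
\end{proposition}
\begin{proof}
We may assume $u>0$. As $\tau$ runs through $\R$, the argument of $h(\tau+\ii u)$ decreases continuously from $\delta\pi$ to $0$. Where it equals $j\pi$, our polynomial has sign $(-1)^j$. Together with the signs at $\pm\infty$, this gives $\delta$ sign changes.
\end{proof}

Let $d\ge2$ and $k=d-1$. We use the variables $(\tau,u,x_1,\dots,x_k)$, and $e$ is the unit vector of $\tau$. Put $N_i=(x_i^2+\dots+x_k^2)^{1/2}$ and $N_{k+1}=0$, and define
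\[
H_{k+1}=\tau,\qquad H_i=(\tau+x_i)H_{i+1}-N_{i+1}^2\,\partial_\tau H_{i+1},\qquad H=H_1.
\]
Then $H_i(\tau,x)$ is a form of degree $n_i+1$, where $n_i=k-i+1$, and it is monic in $\tau$. Let $\one=(1,\dots,1)$ and
\[
\mathcal A=\{\alpha\in\{0,1,2\}^k\mid \alpha_1+\dots+\alpha_k=k,\ \alpha\le_{\rm lex}\one\}.
\]
Here $\beta<_{\rm lex}\alpha$ means that $\beta_i<\alpha_i$ at the first index where they differ. The main estimate is the next one.

\begin{proposition}\label{prop:estimate}
For real $x$, the polynomial $H(\cdot,x)$ has only real roots, one of which is nonnegative. For all real $\tau,u,x$ and all $\alpha\in\mathcal A$,
\[
|u\,x^\alpha|\le(2d)^k\,|H(\tau+\ii u,x)|.
\]
\end{proposition}
\begin{proof}
Fix $\tau$ and $x$. If $H_{i+1}(\tau+\sigma,x)=\prod_{j=1}^{n_i}(\sigma+\theta_j)$ with real $\theta_j$, then $H_i(\tau+\sigma,x)=\det(\sigma I+M_i)$, where
\[
M_i=\begin{pmatrix}\tau+x_i&N_{i+1}\one^T\\N_{i+1}\one&\diag(\theta)\end{pmatrix}.
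\]
We index this matrix by $0,1,\dots,n_i$, and set $M_{k+1}=(\tau)$. By induction all roots are real. The least eigenvalue of $M_i$ is at most $\min_j\theta_j$, so that of $M_1$ is at most $\tau$. Taking $\tau=0$ gives a nonnegative root.

Still at $\tau=0$, we have $\|M_i\|_F^2=x_i^2+2n_iN_{i+1}^2+\|M_{i+1}\|_F^2$, whence $\|M_i\|_F\le(n_i+1)N_i$ by induction. Changing $\tau$ only shifts the eigenvalues, so in general
\begin{equation}\label{eq:theta}
|\theta_j-\tau|\le n_iN_{i+1}.
\end{equation}

Let $\pi_t^{(i)}$ be the product of the $t$ largest absolute values of eigenvalues of $M_i$, and put $\rho_i=\pi^{(i)}_{n_i}$. In particular $\rho_{k+1}=1$. Since $\pi^{(i)}_t$ is the spectral norm of the $t$-th compound matrix, it bounds the absolute value of every $t\times t$ minor of $M_i$.

For $J\subseteq\{1,\dots,n_i\}$ write $\theta_J=\prod_{j\in J}\theta_j$, and let $j,j'$ denote distinct positive indices outside $J$. The minor with rows $\{0\}\cup J$ and columns $\{j\}\cup J$ is $\pm N_{i+1}\theta_J$. The minor with rows $\{0,j\}\cup J$ and columns $\{0,j'\}\cup J$ is $\pm N_{i+1}^2\theta_J$. Thus
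\begin{equation}\label{eq:minors}
\begin{aligned}
\pi^{(i)}_t&\ge N_{i+1}\,\pi^{(i+1)}_{t-1}&&(1\le t\le n_i),\\
\pi^{(i)}_t&\ge N_{i+1}^2\,\pi^{(i+1)}_{t-2}&&(2\le t\le n_i).
\end{aligned}
\end{equation}
Iterating the second inequality, and using the first if one factor remains, gives $\rho_i\ge\prod_{l=1}^{n_i}N_{i+\lceil l/2\rceil}$. Consider a monomial $x^\beta$ of degree $n_i$ in $x_{i+1},\dots,x_k$ with all exponents at most $2$. When its factors are sorted by index, the $l$-th has index at least $i+\lceil l/2\rceil$. Hence
\begin{equation}\label{eq:tail}
|x^\beta|\le\rho_i.
\end{equation}

Next, choose $j$ with $|\theta_j|$ smallest and let $J$ consist of all other positive indices, so that $|\theta_J|=\rho_{i+1}$. The principal minor on $\{0\}\cup J$ is
\[
(\tau+x_i)\theta_J-N_{i+1}^2\sum_{l\in J}\theta_{J\setminus\{l\}}.
\]
By \eqref{eq:minors}, each of the $n_i-1$ subtracted terms is at most $\rho_i$ in absolute value, so $|\tau+x_i|\rho_{i+1}\le n_i\rho_i$. The principal minor on $\{j\}\cup J$ gives $|\theta_j|\rho_{i+1}\le\rho_i$. By \eqref{eq:theta} and \eqref{eq:minors}, $|\theta_j-\tau|\rho_{i+1}\le n_i\rho_i$. Adding these three bounds, we obtain
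\begin{equation}\label{eq:head}
|x_i|\,\rho_{i+1}\le2d\,\rho_i.
\end{equation}

For $\alpha\in\mathcal A$, either $x^\alpha=x_1\cdots x_k$, or $x^\alpha=x_1\cdots x_{i-1}x^\beta$ with $\beta$ as in \eqref{eq:tail}. In both cases \eqref{eq:tail} and \eqref{eq:head} give $|x^\alpha|\le(2d)^k\rho_1$. Finally, $|H(\tau+\ii u,x)|=|\det(\ii uI+M_1)|\ge|u|\rho_1$.
\end{proof}

For $q=\sum_{\alpha\in\mathcal A}q_\alpha x^\alpha$, let $\|q\|_1=\sum|q_\alpha|$ and define the form of degree $d$
\[
P_q(\tau,u,x)=\re H(\tau+\ii u,x)+u\,q(x).
\]

\begin{proposition}\label{prop:family}
If $\|q\|_1<(2d)^{-k}$, then $P_q$ is hyperbolic. The unit vectors $a_1,\dots,a_k$ of $x_1,\dots,x_k$ form a chain for $P_q$, with last polynomial $\tau+q_{\one}u$.
\end{proposition}
\begin{proof}
Hyperbolicity follows from Propositions~\ref{prop:HB} and~\ref{prop:estimate}; for $u=0$ we have $P_q=H$. Suppose that after $i-1$ localizations the polynomial is
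\[
\re H_i(\tau+\ii u,x)+u\,\partial_{x_1}\cdots\partial_{x_{i-1}}q.
\]
Its value at $a_i+\tau e$ is $(\tau+1)\tau^{n_i}$. So $a_i$ lies in its cone and has rank one, and the next localization is the derivative in $x_i$. Since $\partial_{x_i}H_i=H_{i+1}$, the induction continues, and it ends with $\tau+q_{\one}u$.
\end{proof}

\subsection{The lower bound}
Consider the affine spaces
\[
\mathcal F_1=\{\tau=-1\},\qquad\mathcal F_2=\{\tau=0,\ u=1\},\qquad\mathcal F_3=\{\tau=0\},
\]
and put
\[
M=\binom{d-1}{\lfloor(d-1)/2\rfloor}\ge\frac{2^{d-1}}{\sqrt{2d}}.
\]

\begin{theorem}\label{thm:lower}
For the cone $K(P_0)$, the spaces $\mathcal F_1,\mathcal F_2,\mathcal F_3$ are strongly infeasible, weakly infeasible and weakly feasible, respectively. Given fewer than $M$ points, there is a hyperbolic polynomial of degree $d$ that agrees with $P_0$ at these points and makes all three spaces strongly feasible. Consequently, a verifier must evaluate $P_0$ at least $M$ times before it accepts any of the three statuses.
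\end{theorem}
\begin{proof}
The three spaces are invariant under translation by $a_1,\dots,a_k$. By Propositions~\ref{prop:forward} and~\ref{prop:family}, their strong feasibility and strong infeasibility for $K(P_q)$ can be read from the half-space $\tau+q_{\one}u\ge0$. If $q_{\one}>0$, all three are strongly feasible.

If $q=0$, then $\mathcal F_1$ is strongly infeasible and the other two have a weak status. The space $\mathcal F_3$ contains the origin. To see that $\mathcal F_2$ is infeasible, fix $x$. As $H(\cdot,x)$ has a nonnegative root and degree at least two, the argument of $H(\tau+\ii,x)$ exceeds $\pi/2$ at $\tau=0$. It therefore equals $\pi/2$ at some $\tau>0$. Then $P_0(\tau,1,x)=0$, so $(0,1,x)$ has the negative eigenvalue $-\tau$.

Now take fewer than $M$ points. There are $M$ monomials $x^T=\prod_{j\in T}x_j$ with $T\subseteq\{1,\dots,k\}$ and $|T|=\lfloor k/2\rfloor$. So some nonzero combination $f=\sum_Tf_Tx^T$ vanishes at the $x$-parts of all the points. Let $x^S$ be its lexicographically largest monomial, and set
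\begin{equation}\label{eq:adversary}
q^*=\frac{f}{f_S}\prod_{j\notin S}x_j.
\end{equation}
This form has degree $k$, exponents at most $2$, and largest monomial $x_1\cdots x_k$ with coefficient $1$. Hence it is supported on $\mathcal A$. For small $\eta>0$, the polynomial $P_{\eta q^*}$ has the required properties.

If an accepting computation for $P_0$ queried only these points, it would run in the same way for $P_{\eta q^*}$ and accept a false claim.
\end{proof}

In particular, hyperbolic programming has no exact theorem of the alternative whose solutions can be checked with polynomially many evaluations of $p$. This does not conflict with interior point bounds, which depend on a starting point or on a bound for the solutions.

Theorem~\ref{thm:lower} concerns verifiers that work for all hyperbolic polynomials, whereas Ramana's theorem concerns one sequence of cones. The bound holds in that setting too.

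\begin{corollary}\label{cor:fixed}
There are hyperbolic polynomials $p^{(d)}$ of degree $d$ in $d+1$ variables with the following property. Suppose a Blum-Shub-Smale machine, allowed to evaluate $p^{(d)}$ at unit cost, verifies infeasibility for the instances $(p^{(d)},L,c)$. Then for all but finitely many $d$, it needs at least $M$ steps on some strongly infeasible instance.
\end{corollary}
\begin{proof}
Take $p^{(d)}=P_{q^{(d)}}$ as in Proposition~\ref{prop:family}, where the coefficients of all the $q^{(d)}$ together are algebraically independent over $\mathbb Q$. Let $F$ be the field generated by the finitely many constants of the machine. Since $F$ has finite transcendence degree, the coefficients of $q^{(d)}$ are algebraically independent over $F$ for all but finitely many $d$. Fix such a $d$.

For $P_q$, the space $\mathcal G_\gamma=\{\tau+\gamma u=-1\}$ is strongly infeasible if $\gamma=q_{\one}$ and strongly feasible otherwise. Consider this property of $q$: with oracle $P_q$, no $\mathcal G_\gamma$ with $\gamma\ne q_{\one}$ is accepted in fewer than $M$ steps. It is a first-order property over $F$, and it holds at $q^{(d)}$. By quantifier elimination and algebraic independence, it holds in a neighbourhood of $q^{(d)}$.

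Suppose the machine accepts $\mathcal G_\gamma$, with $\gamma=q^{(d)}_{\one}$, in fewer than $M$ steps. Form $q^*$ from its queries as in \eqref{eq:adversary}. The same computation accepts for $q^{(d)}+\eta q^*$, and for small $\eta\neq0$ this is a contradiction.
\end{proof}

\begin{corollary}\label{cor:bit}
Consider hyperbolic polynomials of degree $d$ in $d+1$ variables with integer coefficients of $O(d\log d)$ bits. A Turing machine that accesses them by evaluation at rational points needs time at least $M/(2d)$ in the worst case to verify feasibility, and likewise to verify infeasibility. This holds even if the instance is promised to be strongly feasible or strongly infeasible.
\end{corollary}
\begin{proof}
Let $Z=(2d)^k(M+2)$. We use $\mathcal F_1$ and the polynomials $ZP_{q/Z}$ with $q$ integral and $\|q\|_1\le M+1$. Their coefficients have $O(d\log d)$ bits, because $\|H_i\|_1\le(2+d^2)\|H_{i+1}\|_1$.

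Suppose the queries have bit lengths $b_j$ with $2d\sum_jb_j<M$. Clearing denominators turns the $j$-th query into an integer vector with entries bounded by $2^{b_j}$. There, the sums of subsets of the $M$ monomials $x^T$ take at most $2M2^{kb_j}+1\le2^{2db_j}$ values. So two of the $2^M$ sums agree at all queries. We can thus choose $f$ in \eqref{eq:adversary} with coefficients in $\{0,\pm1\}$, and then $q^*$ is integral with $\|q^*\|_1\le M$.

A computation accepting infeasibility for $q=0$ then also accepts it for $q=q^*$. A computation accepting feasibility for $q=x_1\cdots x_k$ also accepts it for $q=x_1\cdots x_k-q^*$. In both cases the second claim is false.
\end{proof}

\section{Polynomials given by circuits}\label{sec:circuit}
A verifier that can inspect a program for $p$ is not covered by Section~\ref{sec:lower}. We now identify what such a verifier would have to do. Circuits are division-free and may contain real constants. A degree bound, written in unary, is part of the input.

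An instance of the \emph{leading coefficient problem} consists of a circuit for $f\in\R[y_1,\dots,y_m]$, a bound $D\ge\max(1,\deg f)$, and an exponent $\alpha$ of total degree at most $D$. It is promised that every monomial $y^\beta$ of $f$ has $\beta\le_{\rm lex}\alpha$. The claim to be verified is that the coefficient $f_\alpha$ is zero. No hyperbolicity or convexity is involved. Taking leading coefficients is a special case of the Newton degenerations studied in \cite{GMQ}.

\begin{theorem}\label{thm:circuit}
In the Blum-Shub-Smale model, the following are equivalent.
\begin{enumerate}
\item For $p$ given by a circuit, the four statuses have a polynomial time verifier.
\item For $p$ given by a circuit, infeasibility has a polynomial time verifier.
\item The leading coefficient problem has a polynomial time verifier.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$ is clear.

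$(3)\Rightarrow(1)$. The verifier of Theorem~\ref{thm:upper} runs in polynomial time apart from evaluating polynomials in chains. If $a_1,\dots,a_i$ is a chain for $p$, then by Proposition~\ref{prop:loc} the polynomial $f(y)=p(x+\sum_jy_ja_j)$ and the exponent $\alpha=(r_1,\dots,r_i)$ satisfy the promise, and $f_\alpha=p_i(x)$. The same applies to $\hat p$. So the certificate can supply each required value $\gamma$, with a proof that $(f-\gamma y^\alpha)_\alpha=0$. The promise holds each time, because $a_1,\dots,a_i$ are checked before $p_i$ is evaluated.

$(2)\Rightarrow(3)$. We use the quadratic inequalities of Khachiyan's example (see \cite{Ramana}). Let $k=mD$ and identify $y_j$ with $x_{jD}$, so that exponents of $f$ become vectors of length $k$ supported on multiples of $D$. Put $r_l=\alpha_l+D$, $E=\sum_lr_l$ and $x_{k+1}=0$, and define
\[
h_l=\tau\bigl(\tau(\tau+x_l)-x_{l+1}^2\bigr),\qquad h=\prod_{l=1}^kh_l^{r_l},\qquad q=\eta\,f\cdot(x_1\cdots x_k)^D.
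\]
Here $\eta=2^{-E}/(1+F)$ with $F\ge\|f\|_1$. Such an $F$ is computed by running the circuit at $\one$, with constants replaced by their absolute values and subtractions by additions. We claim that
\begin{equation}\label{eq:dom}
|q(x)|<|h(\tau+\ii,x)|\qquad\text{for all real }\tau,x.
\end{equation}

Let $z=\tau+\ii$ and $\varphi=z(z+x_l)-x_{l+1}^2$. Then $\varphi=(\theta_1+\ii)(\theta_2+\ii)$, where $\theta_1,\theta_2$ are the eigenvalues of $\left(\begin{smallmatrix}\tau&x_{l+1}\\x_{l+1}&\tau+x_l\end{smallmatrix}\right)$. So $|\varphi|\ge\max(|z|,|z+x_l|)\ge1$. This gives $|x_l|\le2|\varphi|$ and $x_{l+1}^2\le2|z\varphi|$. With $\xi_l=\max(1,|x_l|)$, both $\xi_l$ and $\xi_{l+1}^2$ are therefore at most $2|h_l(z,x)|$. Hence, for integers $0\le s_l\le D$ and $s_0=0$,
\[
2^E|h(z,x)|\ge\prod_{l=1}^k\xi_l^{\,r_l-s_l+2s_{l-1}}.
\]
For each exponent $\beta$ of $f$ we choose $s$ with $r_l-s_l+2s_{l-1}\ge\beta_l+D$ for all $l$. If $\beta=\alpha$, take $s=0$. Otherwise let $i$ be the first index where they differ, and take $s_l=0$ for $l<i$ and $s_l=\min(l-i+1,D)$ for $l\ge i$. The inequality holds for $l\le i$ because $\beta_i\le\alpha_i-1$. If $l>i$ is not a multiple of $D$, it holds because $\beta_l=0$ and $s_l\le2s_{l-1}$. If $l>i$ is a multiple of $D$, then $s_{l-1}=s_l=D$, and it holds because $\beta_l\le D$. Summing over $\beta$ proves \eqref{eq:dom}.

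Since $\deg q\le(k+1)D<3E$, the expressions
\[
p^\pm=\re h(\tau+\ii u,x)\pm u^{3E}q(x/u)
\]
are forms of degree $3E$ that equal $h$ when $u=0$. They are hyperbolic by \eqref{eq:dom}, homogeneity and Proposition~\ref{prop:HB}. Circuits for them can be built in polynomial time, by splitting $q$ into homogeneous components.

The unit vectors $a_1,\dots,a_k$ of the variables $x_l$ form a chain for $p^\pm$. Indeed, after $l-1$ localizations the restriction to $u=0$ is $\tau^{2(r_1+\dots+r_{l-1})}\prod_{j\ge l}h_j^{r_j}$. At $a_l+\tau e$ this is a power of $\tau$ times $(\tau+1)^{r_l}$. So $a_l$ lies in the cone and has rank $r_l$, and localizing extracts the coefficient of $x_l^{r_l}$. The last polynomial is
\[
g^\pm(\tau,u)=\re(\tau+\ii u)^{2E}\pm\eta f_\alpha u^{2E}.
\]
It is even in $\tau$ and in $u$, so its cone is $\{\tau\ge\kappa^\pm|u|\}$, where $\kappa^\pm\ge0$ is the largest root of $g^\pm(\tau,1)$.

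Let $\kappa>0$ be the largest root of $\re(\tau+\ii)^{2E}$. Then $\kappa^\pm<\kappa$ if and only if $\pm f_\alpha>0$. By \eqref{eq:chain}, the space $\{\tau=\kappa u-1\}$ is strongly feasible for $p^\pm$ in that case, and infeasible otherwise. Thus $f_\alpha=0$ if and only if it is infeasible for both signs.

A certificate for $f_\alpha=0$ consists of $\kappa$ and the two infeasibility certificates. The number $\kappa$ is checked by testing that $\re(\tau+\kappa+\ii)^{2E}$ has nonnegative coefficients and zero constant term.
\end{proof}

\section{Conclusion}\label{sec:conc}
The feasibility status of a hyperbolic program can always be certified from its polynomial, without a constraint qualification and without access to the dual cone. The only expensive step is the evaluation of iterated localizations. This step takes polynomial time when all coefficients are listed. When only values of $p$ are available, its cost $2^d$ cannot be improved by any certificate, apart from polynomial factors. For circuits, it remains open whether leading coefficients have a polynomial time verifier, and by Theorem~\ref{thm:circuit} this is the only obstacle.

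\begin{thebibliography}{99}
\bibitem{AW} S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Trans. Comput. Theory} 1, 2009.
\bibitem{ABG} M. F. Atiyah, R. Bott and L. G{\aa}rding. Lacunas for hyperbolic differential operators with constant coefficients I. \emph{Acta Math.} 124, 1970.
\bibitem{BDJ} M. Bl\"aser, S. Dutta and G. Jindal. Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz. arXiv:2510.19704.
\bibitem{BCSS} L. Blum, F. Cucker, M. Shub and S. Smale. \emph{Complexity and Real Computation}. Springer, 1998.
\bibitem{BW} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83, 1981.
\bibitem{Garding} L. G{\aa}rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.} 8, 1959.
\bibitem{GMQ} J. A. Grochow, K. D. Mulmuley and Y. Qiao. Boundaries of VP and VNP. arXiv:1605.02815.
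\bibitem{Guler} O. G\"uler. Hyperbolic polynomials and interior point methods for convex programming. \emph{Math. Oper. Res.} 22, 1997.
\bibitem{HV} J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.} 60, 2007.
\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators II}. Springer, 1983.
\bibitem{Hu} H. Hu. An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757.
\bibitem{KT} M. Karimi and L. Tun\c{c}el. Efficient interior-point methods for hyperbolic programming via straight-line programs. arXiv:2602.23260.
\bibitem{LPR} A. S. Lewis, P. A. Parrilo and M. V. Ramana. The Lax conjecture is true. \emph{Proc. Amer. Math. Soc.} 133, 2005.
\bibitem{LP} M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. arXiv:1507.00290.
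\bibitem{LMT} B. F. Louren\c{c}o, M. Muramatsu and T. Tsuchiya. A structural geometrical analysis of weakly infeasible SDPs. \emph{J. Oper. Res. Soc. Japan} 59, 2016.
\bibitem{LRS} B. F. Louren\c{c}o, V. Roshchina and J. Saunderson. Hyperbolicity cones are amenable. arXiv:2102.06359.
\bibitem{NS} S. Naldi and R. Sinn. Conic programming: infeasibility certificates and projective geometry. arXiv:1810.11792.
\bibitem{OpenAI} OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math, October 2026.
\bibitem{RRSW} P. Raghavendra, N. Ryder, N. Srivastava and B. Weitz. Exponential lower bounds on spectrahedral representations of hyperbolicity cones. \emph{Proc. SODA}, 2019.
\bibitem{Ramana} M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.} 77, 1997.
\bibitem{Rellich} F. Rellich. St\"orungstheorie der Spektralzerlegung I. \emph{Math. Ann.} 113, 1937.
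\bibitem{Renegar} J. Renegar. Hyperbolic programs, and their derivative relaxations. \emph{Found. Comput. Math.} 6, 2006.
\bibitem{Rockafellar} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{RT} V. Roshchina and L. Tun\c{c}el. Facially dual complete (nice) cones and lexicographic tangents. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{SC} J. Saunderson and V. Chandrasekaran. Terracini convexity. arXiv:2010.00805.
\end{thebibliography}
\end{document}
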